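# Superpolynomial Lower Bounds for Gibbs Sampling of Bernstein Spectral Estimates

Claude

*Autonomous unpublished manuscript*

The Bernstein–Dirichlet posterior for a spectral density is usually computed by a Markov chain that updates the polynomial order given the mixing distribution. This article shows that the order can take superpolynomial time to move. The results are asymptotic in the length $n$ of the series. They assume a Gaussian series with a positive, sufficiently smooth spectral density, and priors of the kind used in practice.

Even if all other parameters are drawn exactly from their conditional posterior, a chain started at an order at most $K$ needs at least $\exp(K^{1/4-o(1)})$ sweeps to exceed $K$, for large $K\le n^{1/7}$. The same holds for Metropolis-within-Gibbs chains started from the posterior restricted to those orders. If polynomial approximations to the spectral density converge no faster than a power of the degree, then the worst-case mixing time is at least $\exp(n^c)$. In that case, polynomially many exact sweeps from a fixed order give at best logarithmic accuracy. For an invertible ARMA series with a nontrivial autoregressive part, the worst-case time for the exact Gibbs sampler to reach order $\log n$ is $\exp\{\Theta(\log^2n)\}$.

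KEY WORDS: Bernstein polynomial; Conductance; Dirichlet process; Gibbs sampler; Mixing time; Spectral density; Whittle likelihood.

## 1. INTRODUCTION

Consider $n$ observations from a centered stationary series with autocovariances $\gamma(r)$. Write its spectral density on the unit interval as
$$f_0(\omega)=\frac1{2\pi}\sum_r\gamma(r)e^{-ir\pi\omega}.$$
Let $U_l$ be the periodogram ordinate at frequency $\pi\omega_l$, where $\omega_l=2l/n$ and $1\le l\le\nu=\lfloor(n-1)/2\rfloor$. Much of Bayesian spectral analysis rests on the Whittle likelihood
$$L_n(f)=\prod_{l=1}^{\nu}f(\omega_l)^{-1}e^{-U_l/f(\omega_l)}.\tag{1}$$

Choudhuri, Ghosal, and Roy (2004a) combined (1) with the Bernstein polynomial prior of Petrone (1999) and proved posterior consistency. In this prior, one Dirichlet process $G$ supplies the coefficients for every polynomial order $k$. The order can therefore be updated given $G$, with no change of dimension. They proposed a Gibbs sampler of this form, with default settings intended for all sample sizes. Kirch, Edwards, Meier, and Meyer (2019) developed the method for a corrected likelihood, and Edwards, Meyer, and Christensen (2019) adapted it to B-splines.

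The available theory concerns the exact posterior. Tang, Kirch, Lee, and Meyer (2021) treated non-Gaussian series. Ghosal (2001) and Kruijer and van der Vaart (2008) obtained polynomial contraction rates in density estimation. We know of no earlier bound on the running time of the sampler.

Slow mixing has been established in other nonparametric problems. Roberts and Stramer (2001) and Agapiou, Bardsley, Papaspiliopoulos, and Stuart (2014) showed that a Gibbs sampler degenerates when a finely discretized Gaussian component determines a scale parameter. Ronen, Saarinen, Tan, Duncan, and Yu (2022) and Kim and Ročková (2023) gave lower bounds for local moves on trees. Bandeira, Maillard, Nickl, and Wang (2023) constructed regression models in which local chains meet an entropic barrier.

This article shows that the Bernstein–Dirichlet sampler meets a superpolynomial barrier on ordinary time series. These include the Gaussian versions of all three simulation models of Choudhuri et al. (2004a). The barrier does not come from small proposals, for it persists when both blocks of the Gibbs sampler are drawn exactly.

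The cause is rounding. At order $k$, the likelihood sees only the masses that $G$ gives to $k$ equal cells, so inside each cell $G$ keeps its prior distribution. A change of order regroups the atoms into new cells. The resulting error is far larger than the likelihood tolerates, unless many independent coincidences occur. We bound the probability of those coincidences from above and, in two regimes, give matching bounds from below.

Section 2 specifies the prior and the samplers, and Section 3 states the results. Section 4 applies them to the simulation models, and Section 5 discusses their scope. Appendix A proves a general bound for order updates, which is applied in Appendixes B and C. Appendix D contains the remaining proofs.

## 2. THE PRIOR AND THE SAMPLERS

### 2.1 Preliminaries: The Bernstein–Dirichlet Posterior

Define the cells and beta densities of order $k$ by
$$I_{j,k}=\Big(\frac{j-1}k,\frac jk\Big],\qquad \beta_{j,k}(\omega)=k\binom{k-1}{j-1}\omega^{j-1}(1-\omega)^{k-j},\qquad 1\le j\le k.$$
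Let $\mathcal C_k$ be the convex cone of nonzero functions $\sum_j\theta_j\beta_{j,k}$ with all $\theta_j\ge0$. These cones increase with $k$, because
$$\beta_{j,k}=\frac{k+1-j}{k+1}\beta_{j,k+1}+\frac j{k+1}\beta_{j+1,k+1}.\tag{2}$$

Take independent variables $V_l\sim\mathrm{beta}(1,M)$ and $Z_l\sim g_0$, and put $p_l=V_l\prod_{i<l}(1-V_i)$. The Dirichlet process (Sethuraman 1994) and its truncation at level $L$ are
$$G=\sum_{l\ge1}p_l\delta_{Z_l},\qquad G^L=\sum_{l=1}^Lp_l\delta_{Z_l}+R\,\delta_{Z_0},\qquad R=\prod_{l=1}^L(1-V_l).$$
We allow $L=\infty$, in which case $G^L=G$ and $R=0$. With an independent scale $\tau$, the modeled spectral density is
$$f_k^L=\tau\sum_{j=1}^kG^L(I_{j,k})\beta_{j,k}.\tag{3}$$
Write $f_k$ for $f_k^\infty$.

Let $\xi$ collect $\tau$ and all the $V_l$ and $Z_l$, and let $\Pi$ be its prior. The order has an independent prior $\rho$. The posterior is
$$\pi(k,d\xi)\propto\rho(k)L_n(f_k^L)\,\Pi(d\xi),$$
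and $\pi_k$ denotes the conditional posterior of $\xi$ given $k$.

### 2.2 Description of the Samplers

An *order update* is a Markov kernel that keeps $\xi$ fixed and preserves $\pi(k\mid\xi)$. It is *local* if it moves $k$ by at most $\sqrt k$. We consider three nested classes of chains.

- A *conditional sampler* applies, in a schedule fixed in advance, order updates and kernels that keep $k$ fixed and preserve $\pi_k$. The algorithm of Choudhuri et al. (2004a) is of this kind, for any proposal widths.
- A *refreshing sampler* draws $\xi$ exactly from $\pi_k$ before each order update.
- The *exact Gibbs sampler* is the refreshing sampler that draws $k$ from $\pi(k\mid\xi)$.

Time is counted in sweeps, with one order update per sweep. The mixing time is the number of sweeps needed to come within $1/4$ of $\pi$ in total variation from the worst starting point. For a given order update, $Q(k,S)$ is the probability of moving from $k$ into the set $S$ when $\xi\sim\pi_k$.

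## 3. THE TIME NEEDED TO CHANGE THE ORDER

The following conditions are in force throughout.

- Assumptions on the time series:

  (M1) The series is Gaussian, and $\sum_{r\ge1}r^\alpha|\gamma(r)|<\infty$ for some $\alpha>7/4$.

  (M2) $f_0$ is positive on $[0,1]$.

- Assumptions on the prior:

  (P1) $e^{-Ck^2}\le\rho(k)\le Ce^{-ck}$ for all $k$.

  (P2) $c\le g_0\le C$ on $[0,1]$.

  (P3) Either $\tau$ has a continuous positive density on $(0,\infty)$, or it is fixed at $\tau_0=\int f_0$.

  (P4) $\lfloor n^{1/3}\rfloor\le L\le\infty$.

Here and below, $c$ and $C$ are positive constants that may change from line to line. They may depend on the time series, on $\rho$, $M$, $g_0$, and the prior of $\tau$, and on a fixed number $D$ where one appears. They do not depend on $n$, $L$, or the sampler. Each result holds on an event for the data whose probability tends to 1. Probabilities concerning a chain are conditional on the data.

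**Theorem 1.** There is a constant $K_0$ such that, for $K_0\le K\le n^{1/7}$, every order update satisfies
$$\max_{k\le K}Q(k,\{k'>K\})\le\delta_K:=\exp(-cK^{1/4}/\log^2K).\tag{4}$$
For local updates, $K^{1/4}$ may be replaced by $K^{1/2}$. Consequently, the order exceeds $K$ within $T$ sweeps with probability at most $T\delta_K$ in each of the following cases:

(a) a refreshing sampler started from any order at most $K$;

(b) a conditional sampler started from $\pi(\cdot\mid k\le K)$.

While the order stays at most $K$, every Monte Carlo average is a polynomial of degree less than $K$. Theorem 1 therefore limits the accuracy of the computed estimate. Let $E_k$ be the uniform distance on $[0,1]$ from $f_0$ to the polynomials of degree less than $k$.

**Corollary 1.** Suppose that $E_k\ge ck^{-A}$ for some $A>0$ and all $k$.

(a) For some $\kappa>0$, $\pi(k\le n^\kappa)\to0$, and every conditional sampler has mixing time at least $\exp(n^{\kappa/5})$.

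(b) Fix $D$, and run a refreshing sampler from a fixed order for at most $n^D$ sweeps. With probability tending to 1, every average $\hat f$ of the sampled spectral densities satisfies
$$\|\hat f-f_0\|_1\ge c(\log n)^{-10(A+1)}.$$

For autoregressive moving average (ARMA) series, orders of size $\log n$ suffice, and (4) says little about them. A stronger obstruction then arises near frequency 0. It blocks moves in both directions.

**Theorem 2.** Suppose that the series is a causal invertible ARMA process whose autoregressive polynomial is nonconstant and shares no root with the moving average polynomial. Fix $D>0$. There is a constant $K_0$ such that, for $K_0\le K\le D\log n$, every order update satisfies
$$Q(K,\{k'\ne K\})\le e^{-cK^2}.\tag{5}$$
A conditional sampler started at order $K$ with $\xi\sim\pi_K$ changes its order within $T$ sweeps with probability at most $Te^{-cK^2}$.

The next theorem limits how far these bounds can be strengthened. It does not need the ARMA assumption.

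**Theorem 3.** (a) For $k\le n^{1/7}$, the Metropolis update with equally likely proposals $k\pm1$ satisfies
$$Q(k,\{k+1\})\ge\min\Big\{1,\frac{\rho(k+1)}{\rho(k)}\Big\}\exp(-C\sqrt k\,\log^{3/2}n).$$

(b) Fix $D>0$. From any starting order, the exact Gibbs sampler reaches an order at least $D\log n$ within $\exp(C\log^2n)$ sweeps, with probability at least $1-e^{-n}$.

Suppose that $\rho$ is Poisson or geometric and $k=\lfloor n^\kappa\rfloor$ with $0<\kappa\le1/7$. Theorems 1 and 3(a) then give $Q(k,\{k+1\})=\exp(-k^{1/2+o(1)})$ for this Metropolis update. Thus the exponent $1/2$ for local updates is exact. Theorem 2 is sharp in the sense of part (a) below.

**Corollary 2.** Assume the setting of Theorem 2.

(a) Let $t_n$ be the median time for the exact Gibbs sampler to reach an order at least $D\log n$, maximized over the starting order. Then $n^{c\log n}\le t_n\le n^{C\log n}$.

(b) Every conditional sampler has mixing time at least $n^{c\log n}$.

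(c) Suppose also that $\rho(k)\le Ce^{-ck^2}$. Then a conditional sampler started from $\pi$ itself keeps its initial order for $n^{c\log n}$ sweeps, with probability tending to 1.

*Remark 1.* Choudhuri et al. (2004a) suggest initializing the chain by running it for a while with the order and scale held fixed. The start in Theorem 2 is an idealized version of such an initialization. Theorem 1(b) also covers any initial law bounded by $A\,\pi(\cdot\mid k\le K)$, with $T\delta_K$ replaced by $AT\delta_K$. In particular, it covers the conditional posterior at the most probable order not exceeding $K$, with $A=K$.

Condition (P1) includes geometric and Poisson priors, as well as the choice $\rho(k)\propto e^{-.05k^2}$ of Choudhuri et al. (2004a). Conditions (P2)–(P4) include their other default choices. Gaussianity enters only through the contiguity theorem used in Lemma A.1.

The proofs first reduce $Q(k,S)$ to a probability under the prior, conditional on the cell masses at order $k$ (Thm. A.1). For Theorem 1, we find many disjoint frequency bands in which the rounding errors are essentially independent. For Theorem 2, we show that the first $ck$ cell masses at both orders are determined to within $e^{-ck}$. A move then requires $G$ to split its mass to this precision at a number of points proportional to $k$.

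## 4. ILLUSTRATION

Choudhuri et al. (2004a) simulated from an AR(3) process, an AR(12) process, and the linear process
$$X_t=\epsilon_t+\sum_{l\ge1}(-1)^ll^{-3}\epsilon_{t-l}.\tag{6}$$
With standard normal innovations, the two autoregressions fall under Theorem 2 and Corollary 2. We check that (6) falls under Corollary 1.

Here $\gamma(r)=O(r^{-3})$, so (M1) holds. With $t=\pi(1-\omega)$,
$$2\pi f_0(\omega)=\Big(1+\sum_{l\ge1}\frac{\cos lt}{l^3}\Big)^2+\Big(\frac{t(\pi-t)(2\pi-t)}{12}\Big)^2.$$
The second term is positive for $0<t<\pi$. At the endpoints, the first bracket equals $1+\zeta(3)$ and $1-3\zeta(3)/4$, both positive. Hence (M2) holds.

The cosine series has second derivative $\log\{2\sin(t/2)\}$. Therefore
$$f_0=b_0+b_1t^2\log t+b_2t^2+O(t^3),\qquad b_1\ne0.$$
Its third difference over the points $0,t,2t,3t$ is $b_1(9\log3-12\log2)t^2+O(t^3)$. By Markov's inequality for derivatives, a bounded polynomial of degree less than $k$ has third difference $O(k^6t^3)$. Taking $t$ to be a small multiple of $k^{-6}$ gives $E_k\ge ck^{-12}$.

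The default sampler therefore has superpolynomial mixing time in all three models.

## 5. CONCLUSIONS

A single Dirichlet process for all orders makes the order easy to update but hard to move. Better updates of the mixing distribution at a fixed order cannot repair this, and neither can a larger truncation level. In particular, no fixed run length serves all sample sizes. By Theorem 1 and Lemma A.2(a), the exact Gibbs sampler with a fixed starting order and run length gives an inconsistent estimate whenever $f_0$ is not a polynomial.

Some questions remain open. We do not know whether the exponent $1/4$ in (4) is exact for nonlocal updates. For samplers that do not refresh $\xi$, we have treated the stated initial laws, not every starting point. The constants have not been evaluated, so the results make no claim about a particular small sample. Finally, the bounds do not apply to tempering or to moves that change $k$ and $G$ together. Identity (2) is a natural starting point for designing such moves.

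## APPENDIX A: A GENERAL BOUND FOR ORDER UPDATES

We take $n$ large and assume, without loss of generality, that $\alpha\le2$. Put
$$\Lambda(f)=\frac{L_n(f)}{L_n(f_0)},\qquad h^2(f)=\frac1\nu\sum_{l=1}^\nu\min\{1,(f(\omega_l)-f_0(\omega_l))^2\}.$$

Fix nonrandom functions $f_k^\circ\in\mathcal C_k$ and numbers $a_k$ with
$$\int f_k^\circ=\tau_0,\qquad c\le f_k^\circ\le C,\qquad\|f_k^\circ-f_0\|_\infty\le a_k\le Ck^{-\alpha/2}.\tag{A.1}$$
One choice is $f_k^\circ=\sum_j(\int_{I_{j,k}}f_0)\beta_{j,k}$. Indeed, this function equals $\mathrm Ef_0(Y)$, where $kY$ is the sum of independent binomial$(k-1,\omega)$ and uniform$(0,1)$ variables. Both $\mathrm E(Y-\omega)$ and $\mathrm E(Y-\omega)^2$ are $O(1/k)$, and $f_0'$ is Hölder continuous of order $\alpha-1$ by (M1). Appendix C uses a better choice.

Set $\varepsilon_k^2=a_k^2+n^{-1/3}$. Then $\varepsilon_k^2\le Ck^{-\alpha}$ for $k\le n^{1/7}$.

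**Lemma A.1.** With probability tending to 1, the following statements hold for functions that are positive on $(0,1)$.

(a) $\Lambda(f)\le e^n$. If $\Lambda(f)\ge e^{-n^2}$ and $\|\tilde f-f\|_\infty\le n^{-10}$, then $\Lambda(\tilde f)\ge\Lambda(f)/2$.

(b) For every $B>0$ there is a constant $\eta>0$ such that $\Lambda(f)<e^{-Bn}$ whenever $f(\omega_l)\le\eta$ for at least half of the indexes $l$.

(c) $\log\Lambda(f)\le-cnh^2(f)+Cn^{2/3}$ for all $f\in\mathcal C_m$ and $m\le n^{1/3}$.

(d) $\log\Lambda(f_k^\circ)\ge-Cn\varepsilon_k^2$ for all $k\le n^{1/7}$.

*Proof.* We use the following theorem of Choudhuri, Ghosal, and Roy (2004b). Consider a Gaussian series with $f_0>0$ and $\sum r^\alpha|\gamma(r)|<\infty$ for some $\alpha>1$. Then the law of $(U_1,\ldots,U_\nu)$ and the law of independent exponentials with means $f_0(\omega_l)$ are mutually contiguous. We may thus assume that the variables $e_l=U_l/f_0(\omega_l)$ are independent standard exponentials.

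Let $H(x)=x-1-\log x\ge0$. With probability tending to 1, we have $\sum H(e_l)\le n$, $\sum e_l\le n$, and $\min U_l\ge n^{-2}$, and at least three quarters of the $e_l$ exceed $1/4$. Also,
$$\log\Lambda(f)=\sum_lH(e_l)-\sum_lH\{U_l/f(\omega_l)\}.\tag{A.2}$$
This gives (b) and the first part of (a). If $\Lambda(f)\ge e^{-n^2}$, then (A.2) gives $U_l/f(\omega_l)\le3n^2$, and so $f(\omega_l)\ge n^{-5}$. A perturbation of size $n^{-10}$ then changes $\log\Lambda$ by $O(n^{-2})$. This completes (a).

For (c), it suffices to take $m=\lfloor n^{1/3}\rfloor$. A function $f\in\mathcal C_m$ with integral $\tau$ has a coefficient at least $\tau/m$. Hence $f(\omega)\ge\tau\{\omega(1-\omega)\}^m$ and
$$\log\Lambda(f)\le Cmn-\nu\log\tau.\tag{A.3}$$
Because $h\le1$, we need only consider $f$ with $\Lambda(f)\ge e^{-n}$, for which $\tau\le e^{Cm}$. Round the coefficients up to positive multiples of $n^{-11}$. This changes $f$ by at most $n^{-10}$ and leaves at most $e^{Cn^{2/3}}$ functions. For each of them,
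$$\mathrm E\,\Lambda(f)^{1/2}=\prod_l\frac{2\sqrt{f(\omega_l)f_0(\omega_l)}}{f(\omega_l)+f_0(\omega_l)}\le e^{-cnh^2(f)}.$$
Markov's inequality, a union bound, and (a) now give (c).

For (d), $\log\Lambda(f_k^\circ)$ has mean at least $-Cna_k^2$ and variance at most $Cn$. A deviation of $n^{2/3}$ has probability $O(n^{-1/3})$, and there are at most $n^{1/7}$ values of $k$. ∎

We work on this event from now on.

**Lemma A.2.** (a) Let $f$ be a polynomial of degree less than $m$, and put $\Delta=\min(1,\|f-f_0\|_\infty)$. Then
$$\Delta\le C\{(mh(f))^{2/3}+m^2/n\},\qquad\|f-f_0\|_1\ge c\Delta^2/m^2.$$

(b) Fix $B$. Suppose that $k\le n^{1/7}$, $f\in\mathcal C_k$, and $\log\Lambda(f)\ge-Bn\varepsilon_k^2$. Then $\int f\le C$. If $k$ exceeds a constant, then each cell $I_{i,k}$ also contains a point $x_i$ with $c\le f(x_i)\le C$. The constants may depend on $B$.

*Proof.* (a) Markov's inequality for derivatives gives
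$$\|(f-f_0)'\|_\infty\le Cm^2(1+\|f-f_0\|_\infty).$$
Hence $|f-f_0|\ge\Delta/2$ on an interval of length $c\Delta/m^2$, which proves the second bound. Either this length is less than $10/n$, or $h^2(f)\ge c\Delta^3/m^2$. This proves the first.

(b) For bounded $k$, use (A.3). Otherwise, Lemma A.1(c) gives $h^2(f)\le Ck^{-7/4}$. Each cell contains a fraction at least $c/k$ of the frequencies, so the points $x_i$ exist.

Write $f=\sum\theta_j\beta_{j,k}$. On $I_{j,k}$, the function $\beta_{j,k}$ is the largest of $k$ functions whose sum is $k$. Thus $\theta_j\le f(x_j)\le C$. Unimodality and Stirling's formula give
$$\frac1k\sum_i\beta_{j,k}(x_i)\ge1-\frac{2\|\beta_{j,k}\|_\infty}k\ge1-\frac C{\sqrt{\min(j,k+1-j)}}.$$
This is at least $1/2$ for all but a bounded number of $j$. Since $k^{-1}\sum_if(x_i)\le C$, we get $\sum_j\theta_j\le C$. ∎

For finite $L$, the variable $-M\log R$ is gamma with shape $L$. Hence
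$$\Pi\{R>e^{-L/(2M)}\}\le e^{-cn^{1/3}},\qquad\|f_j^L-f_j\|_\infty\le\tau jR.\tag{A.4}$$

The next lemma uses moment matching, as in Ghosal and van der Vaart (2001). That about $\sqrt k$ components can do the work of $k$ was also exploited by Kruijer and van der Vaart (2008).

**Lemma A.3.** Let $k\le n^{1/7}$, and let $q\in\mathcal C_k$ be a probability density. With prior probability at least
$$\varphi_k=\exp(-C\sqrt k\,\log^{3/2}n),$$
both $f_k^L/\tau$ and $f_{k+1}^L/\tau$ are uniformly within $n^{-11}$ of $q$.

*Proof.* Let $P_r$ be the orthonormal Legendre polynomials on $[0,1]$. For $r<k$, the operator $g\mapsto k^{-1}\sum_i\beta_{i,k}\int g\beta_{i,k}$ has eigenfunction $P_r$ with eigenvalue $\prod_{s=1}^r(k-s)/(k+s)$ (Derriennic 1981). This eigenvalue is at most $e^{-r^2/k}$, so
$$\Big|\int P_r\beta_{i,k}\Big|\le\sqrt k\,e^{-r^2/(2k)}.$$

Put $r_0=\lceil6\sqrt{k\log n}\rceil$. By Carathéodory's theorem, some mixture $\tilde q$ of at most $r_0+1$ of the $\beta_{i,k}$ has the same Legendre coefficients as $q$ up to degree $r_0$. Since $\|P_r\|_\infty\le\sqrt{2k}$ for $r<k$, we have $\|\tilde q-q\|_\infty\le n^{-12}$.

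Cut each cell $I_{i,k}$ used by $\tilde q$ at $i/(k+1)$, and divide its weight between the two pieces in proportion to their lengths. By (2), any measure with these masses produces $\tilde q$ at both orders $k$ and $k+1$. The pieces and their complement, if it is nonempty, form a partition into $N\le2r_0+3$ sets. The corresponding Dirichlet parameters lie in $[c/k^2,M]$.

Set aside a set of largest target mass. Require each other mass to exceed its target by an amount in $[n^{-16},2n^{-16}]$. On this box the Dirichlet density is at least $n^{-CN}$, so the box has probability at least $n^{-CN}$, with a larger $C$. On it, both mixtures are within $n^{-12}$ of $\tilde q$. This proves the lemma for $L=\infty$, and (A.4) extends it to finite $L$. ∎

We record some consequences for $k\le n^{1/7}$. Define
$$m_k^L=\int\Lambda(f_k^L)\,d\Pi,\qquad\Lambda_k^*(\tau)=\max\Big\{\Lambda(f):f\in\mathcal C_k,\ \int f=\tau\Big\},\qquad\bar m_k=\int\Lambda_k^*\,d\Pi.$$
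Apply Lemma A.3 to $f_k^\circ/\tau_0$, and restrict $\tau$ to within $n^{-11}$ of $\tau_0$. Lemma A.1(a) and (d) then give
$$\bar m_k\ge m_k^L\ge\exp(-C_1n\varepsilon_k^2).\tag{A.5}$$

Let $\mathcal T_k=\{\tau:\log\Lambda_k^*(\tau)\ge-(C_1+1)n\varepsilon_k^2\}$. By Lemma A.2(b) and (A.5),
$$\mathcal T_k\subset(0,C],\qquad\int_{\tau\notin\mathcal T_k}\Lambda_k^*\,d\Pi\le e^{-n^{2/3}}m_k^L.\tag{A.6}$$

Let $F_k$ be the event that $\tau\in\mathcal T_k$ and both $\Lambda(f_k^L)$ and $\Lambda(f_{k+1}^L)$ are at least $\Lambda_k^*(\tau)/2$. For each $\tau\in\mathcal T_k$, apply Lemmas A.3 and A.1(a) to the maximizer. This gives
$$\int_{F_k}\Lambda_k^*\,d\Pi\ge\varphi_k\bar m_k/2,\qquad\text{and hence}\qquad m_k^L\ge\varphi_k\bar m_k/4.\tag{A.7}$$

**Theorem A.1.** There is a constant $B$ with the following property. For $k\le n^{1/7}$, call $f$ *acceptable* if $\log\Lambda(f)\ge-Bn\varepsilon_k^2$, and put $w_i=G(I_{i,k})$. Then every order update and every set $S$ satisfy
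$$Q(k,S)\le6\sup\Pi\big(f_{k'}\text{ is acceptable for some }k'\in S,\ k'\le Bn\ \big|\ \tau,w\big)+e^{-cn^{1/3}}.\tag{A.8}$$
The supremum is over those $(\tau,w)$ for which $f_k$ is acceptable.

*Proof.* By invariance, the probability of moving from $k$ to $k'$ at a given $\xi$ is at most
$$\frac{\rho(k')\Lambda(f_{k'}^L)}{\rho(k)\Lambda(f_k^L)}.$$
By (A.5), $\log\Lambda(f_k^L)\ge-(C_1+1)n\varepsilon_k^2$ outside a set of $\pi_k$-probability at most $e^{-n^{2/3}}$. Take $B$ large. By (P1) and Lemma A.1(a), the orders with $k'>Bn$ or $\log\Lambda(f_{k'}^L)<-(B-1)n\varepsilon_k^2$ then receive total probability at most $e^{-n^{2/3}}$. Thus
$$Q(k,S)\le\pi_k(\mathcal E)+2e^{-n^{2/3}}.$$
Here $\mathcal E$ is the event that $\log\Lambda(f_j^L)\ge-(B-1)n\varepsilon_k^2$ holds for $j=k$ and for some $j\in S$ with $j\le Bn$.

We next remove the truncation. Let $\mathcal A=\{\tau\in\mathcal T_k,\ R\le e^{-L/(2M)}\}$. By (A.4), (A.6), and (A.7),
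$$\int_{\mathcal A^c}\Lambda_k^*\,d\Pi\le e^{-cn^{1/3}}m_k^\infty.$$
On $\mathcal A$, (A.4) and Lemma A.1(a) give $\Lambda(f_j^L)\le2\Lambda(f_j)+e^{-n^2}$ for all $j\le Bn$. The same holds with $f_j^L$ and $f_j$ exchanged. It follows that $m_k^L\ge m_k^\infty/3$ and
$$\pi_k(\mathcal E)\le\frac6{m_k^\infty}\int_{\mathcal E\cap\mathcal A}\Lambda(f_k)\,d\Pi+e^{-cn^{1/3}}.$$
On $\mathcal E\cap\mathcal A$, both $f_k$ and one of the relevant $f_{k'}$ are acceptable. Because $\Lambda(f_k)$ depends only on $(\tau,w)$, conditioning on $(\tau,w)$ proves (A.8). ∎

In Appendixes B and C we fix $(\tau,w)$ with $f_k$ acceptable, and $\Pr$ denotes the conditional prior probability in (A.8). Under $\Pr$,
$$\tau G=\sum_i\theta_iG_i,\qquad\theta_i=\tau w_i,$$
where the $G_i$ are independent Dirichlet processes with base measures $Mg_0(z)\,dz$ restricted to the cells $I_{i,k}$. Lemmas A.2(b) and A.1(c) give
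$$\tau\le C,\qquad h(f_{k'})\le C\varepsilon_k\ \text{ whenever }f_{k'}\text{ is acceptable and }k'\le n^{1/3}.\tag{A.9}$$

## APPENDIX B: PROOF OF THEOREM 1

### B.1 Long Jumps

**Lemma B.1.** There is a constant $C_2$ such that, for $m\ge C_2k^2$,
$$\Pr(f_{k'}\text{ is acceptable for some }m\le k'\le Bn)\le e^{-c\sqrt m}.$$

*Proof.* By Lemma A.1(b), there is a constant $\eta>0$ such that no acceptable function is at most $\eta$ at half of the frequencies.

Fix $\delta\in(0,1)$, and break sticks in each $G_i$ until the remaining mass is at most $\delta$. The negative logarithms of the successive remainders form a Poisson process, as observed by Muliere and Tardella (1998). The total number $N$ of extracted atoms is therefore $k$ plus a Poisson variable with mean $M\log(1/\delta)$.

The density $\beta_{j,k'}$ is unimodal and bounded by $k'\le Bn$, so its average over the frequencies is at most $C$. Its mean and mode lie in the closure of $I_{j,k'}$, and its variance is at most $1/(4k')$. Fix $t\ge2$. By monotonicity and Chebyshev's inequality, the frequencies farther than $t/\sqrt{k'}$ from $I_{j,k'}$ contribute at most $C/t^2$ to this average.

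Discard the frequencies within $t/\sqrt{k'}$ of a cell of order $k'$ that contains an extracted atom. They form a fraction at most $CNt/\sqrt m$. The other frequencies contribute at most $C(t^{-2}+\delta)$ to the average of $f_{k'}$. Choose the constants $t$ and $\delta$ to make this at most $\eta/4$.

If $N\le c\sqrt m$ with $c$ small, then $f_{k'}\le\eta$ at half of the frequencies, simultaneously for all $k'$ in the range. For $C_2$ large, the Poisson tail bounds the probability of the complementary event by $e^{-c\sqrt m}$. ∎

### B.2 Short Jumps

**Lemma B.2.** Let $k$ exceed a constant, let $k<k'\le C_2k^2$, and put $d=k'-k$. Then
$$\Pr(f_{k'}\text{ is acceptable})\le\exp(-c\Gamma/\log^2k),\qquad
\Gamma=\begin{cases}\min(\sqrt k,\ k/d),&d\le k^{3/4},\\ \sqrt k\,d/k',&d>k^{3/4}.\end{cases}$$

*Proof.* The argument has four steps.

*Step 1: Choice of bands.* Call a cell of order $k$ *$p$-split* if it contains intervals $I^-$ and $I^+$, each of length $p/k$, such that
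$$\lceil k'z^+\rceil-\lceil k'z^-\rceil\ge k'/(4k)\qquad\text{for all }z^\pm\in I^\pm.$$
We will choose a number $x\in[k^{-2/3},1/4]$ and put
$$s=\sqrt{x/k},\qquad s'=\sqrt{x/k'},\qquad\ell=s\log k.$$
We need $N\ge cx/\ell$ disjoint intervals of length $6\ell$ in $[x,3x]$, called bands, such that every cell contained in a band is $p$-split.

If $d>k^{3/4}$, take $x=1/4$ and $p=d/(4k')$. Let $I^-$ and $I^+$ be the two end pieces of a cell. Then $k'(z^+-z^-)\ge(k+k')/(2k)>1$. Since $\lfloor y\rfloor\ge y/2$ for $y\ge1$, every cell is $p$-split.

If $d\le k^{3/4}$, take $x=\min\{1/4,\ k/(24d\log k)^2\}$ and $p=1/8$. Consider a cell with left endpoint $y$ such that the fractional part of $dy$ lies in $[1/4,3/4]$. Because $ky$ is an integer, the cell contains a multiple of $1/k'$ at distance at least $1/(4k')$ from both of its ends. So it is $p$-split.

Either $2dx\ge1$, or $d=1$ and $x=1/4$. In both cases, the condition on $y$ holds throughout at least $dx$ disjoint intervals of length $1/(4d)$ in $[x,3x]$. Since $6\ell\le1/(4d)$, these intervals contain the required bands.

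With either choice,
$$ks'\ge c,\qquad pN\ge\frac{c\Gamma}{\log^2k},\qquad\frac{pN}{k^2x\log^2k}\ge\frac{ck^{-7/4}}{\log^3k}.\tag{B.1}$$

*Step 2: Kernel estimates.* Let $\omega\in[x,3x]$ and $m\in\{k,k'\}$. The quantity $\beta_{j,m}(\omega)/m$ is a binomial probability, and the binomial variance is of order $mx\ge k^{1/3}$. Stirling's formula and Bernstein's tail inequality give
$$\beta_{j,k}(\omega)\le C/s,\qquad\beta_{j,m}(\omega)\le k^{-10}\ \text{ if }\operatorname{dist}(\omega,I_{j,m})\ge\ell/2.\tag{B.2}$$

Now suppose that $I_{j,k'}\subset[\omega+s',\omega+As']$ for a constant $A$. The local limit theorem gives $\beta_{j,k'}(\omega)\ge c/s'$, with $c$ depending on $A$. Moreover,
$$1-\frac{\beta_{j+1,k'}(\omega)}{\beta_{j,k'}(\omega)}=\frac{j-k'\omega}{j(1-\omega)}\ge\frac{s'}{4x}.$$
Therefore
$$\beta_{j,k'}(\omega)-\beta_{j+1,k'}(\omega)\ge c/x.\tag{B.3}$$

*Step 3: The error in one band.* By Lemma A.2(b), $f_k\ge c$ at some point within $1/k$ of the center of the band. By (B.2), the cells lying within $\ell$ of the center thus have $\sum\theta_i\ge cs$. Divide them into at most $3\ell/s'$ groups of at most $\lceil ks'\rceil$ consecutive cells. Some group $\mathcal G$ has mass at least $cs'/\log k$. The Cauchy–Schwarz inequality and $ks'\ge c$ give
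$$\sum_{i\in\mathcal G}\theta_i^2\ge\frac{cs'}{k\log^2k}.\tag{B.4}$$

Let $y$ be the left endpoint of this group, and call $[y-3s',y-2s']$ the window of the band. It contains at least $c\nu s'$ frequencies. For $\omega$ in the window, (B.3) applies to all cells of order $k'$ that meet the group.

Let $\tilde f$ be the contribution to $f_{k'}$ from those $G_i$ whose cells are contained in the band. By (B.2), $|\tilde f-f_{k'}|\le Ck^{-10}$ on the window.

For $i\in\mathcal G$, the first stick of $G_i$ is at least $1/2$ with probability at least $2^{-M}$. Its location is independent of the stick and has density at least $ck$ on the cell. The location can therefore be generated as follows. With probability $cp$, draw a uniform point from each of $I^-$ and $I^+$, and choose between them with a fair coin. Otherwise, draw from a residual distribution. Call $i$ *active* if the coin is used and the stick is at least $1/2$.

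Condition on everything except the coins of the active indexes. For $\omega$ in the window, (B.3) gives
$$\tilde f(\omega)-f_0(\omega)=\text{constant}+\sum_{i\text{ active}}\pm v_i,\qquad v_i\ge u_i:=\frac{c\,\theta_ik'}{kx},$$
with independent fair signs. Put $\sigma^2=\sum_{i\text{ active}}u_i^2$ and $\Sigma=\sum_{i\in\mathcal G}u_i^2$. By symmetry and the Paley–Zygmund inequality, the displayed difference has absolute value at least $\sigma/2$ with conditional probability at least $3/32$.

Choose $c$ small and put
$$\lambda^2=\frac c{k^2xs'\log^2k}.$$
By (B.4), $\lambda^2\le\min(1,\Sigma)$. Also $\mathrm E\sigma^2\ge cp\Sigma$ and $\min(\lambda^2,\sigma^2)\ge\lambda^2\sigma^2/\Sigma$. Hence
$$\mathrm E\min\{1,(\tilde f(\omega)-f_0(\omega))^2/\lambda^2\}\ge cp.\tag{B.5}$$

*Step 4: Combining the bands.* For each band, average the variable in (B.5) over the frequencies in its window. The $N$ averages lie in $[0,1]$. They are independent, because they depend on disjoint sets of the $G_i$. By Chernoff's bound, their sum is at least $cpN$ except with probability $e^{-cpN}$.

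The error $Ck^{-10}$ is negligible compared with $p\lambda^2$. So, outside the exceptional event,
$$h^2(f_{k'})\ge cs'\lambda^2pN\ge ck^{-7/4}/\log^3k$$
by (B.1). By (A.9), acceptability would imply $h^2(f_{k'})\le Ck^{-\alpha}$. Since $\alpha>7/4$, this is impossible for large $k$. ∎

### B.3 Completion of the Proof

Apply Theorem A.1 with $S=\{k'>K\}$. If $C_2k^2\le K$, Lemma B.1 gives the bound $e^{-c\sqrt K}$.

Otherwise $k\ge c\sqrt K$, and Lemma B.1 gives the same bound for the orders $k'\ge C_2k^2$. Each of the at most $C_2K^2$ remaining orders has $\Gamma\ge cK^{1/4}$ in Lemma B.2. Indeed, $\Gamma\ge k^{1/4}/2$ always, which suffices when $k\ge K/2$. When $k<K/2$, we have $k'>2k$ and $\Gamma\ge\sqrt k/2$. A union bound proves (4).

For a local update, only $k\ge K-\sqrt K$ and $d\le\sqrt k$ matter. In that case $\Gamma=\sqrt k$.

Part (a) follows by summing (4) over sweeps. For (b), kill the chain when its order first exceeds $K$. Every step preserves $\pi$, so by induction the law of the killed chain remains bounded by $\pi(\cdot\mid k\le K)$. Each order update therefore kills mass at most $\delta_K$. ∎

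## APPENDIX C: PROOF OF THEOREM 2

The classical inequalities for polynomials used here can be found in DeVore and Lorentz (1993).

### C.1 Polynomial Approximation

For a polynomial $P$ of degree at most $N$, define its Bernstein coefficients by
$$P(\omega)=\sum_{j=0}^Nb_{j,N}(P)\binom Nj\omega^j(1-\omega)^{N-j}.$$
In particular, $b_{j-1,m-1}(f_m)=m\tau G(I_{j,m})$.

The ARMA density $f_0$ is analytic near $[0,1]$. Let $T_r$ be its Chebyshev partial sum of degree $r$, shifted by a constant so that it has integral $\tau_0$. Then $|T_r-f_0|\le Ce^{-cr}$ on a fixed complex neighborhood of $[0,1]$.

**Lemma C.1.** (a) There is $\eta_0>0$ such that, for $r\le\eta_0N$ and $0\le j\le N$,
$$|b_{j,N}(T_r)-T_r(j/N)|\le Cj/N^2.$$

(b) $E_m\ge e^{-Cm}$ for all $m$.

*Proof.* (a) The case $j=0$ is immediate. Otherwise put $x=j/N$, and let $y_1,\ldots,y_N$ consist of $j$ copies of $1-x$ and $N-j$ copies of $-x$. The $j$th Bernstein coefficient of $(\omega-x)^i$ is the $i$th elementary symmetric function of the $y$'s, divided by $\binom Ni$. To see this, average the products of $i$ distinct variables $Y_t-x$, where $Y_1,\ldots,Y_N$ are independent Bernoulli$(\omega)$, and condition on $\sum Y_t$.

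Since $\sum y_t=0$ and $\sum y_t^2\le j$,
$$\Big|\prod_t(1+y_tz)\Big|\le e^{j|z|^2/2}.$$
Cauchy's estimate at $|z|^2=i/j$ bounds this Bernstein coefficient by $(eji/N^2)^{i/2}$. It vanishes for $i=1$.

The $i$th Taylor coefficient of $T_r$ at $x$ is at most $CA^i$ for a constant $A$. If $eA^2\eta_0\le1/4$, summing over $2\le i\le r$ gives at most $C(j/N^2)\sum_ii2^{-i}$.

(b) Write $f_0=A_1/A_2$, where $A_1$ and $A_2$ are the entire functions given by the moving average and autoregressive parts. By the assumptions on the roots, there is a nonreal $z_0$ with $A_2(z_0)=0\ne A_1(z_0)$.

Let $P$ attain $E_m$. By Bernstein's growth inequality, $|P|\le C^m$ on a fixed circle enclosing $[0,1]$ and $z_0$. Thus $|A_1-A_2P|$ is at most $C^m$ on the circle and at most $CE_m$ on $[0,1]$. The two-constants theorem gives $|A_1(z_0)|\le(CE_m)^\vartheta C^m$ for a fixed $\vartheta>0$. ∎

By part (a), $T_r$ with $r=\lfloor\eta_0(k-1)\rfloor$ belongs to $\mathcal C_k$ for large $k$. We use it as $f_k^\circ$ in (A.1) for those $k$, so that $a_k=Ce^{-ck}$. Then $\varepsilon_k\le Ce^{-ck}$ for $k\le D\log n$.

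**Lemma C.2.** Suppose that $|b_{j,N}(P)|\le1$ for all $j$, and that $\|P\|_\infty\le e^{-r}$ for an integer $1\le r\le N$. Then $|b_{j,N}(P)|\le2e^{-r/2}$ for $j\le r/25$.

*Proof.* The polynomial
$$\sum_jb_{j,N}(P)\binom Nju^j=(1+u)^NP\Big(\frac u{1+u}\Big)$$
is bounded by $e^{-7r/8}$ on $[0,u_0]$, where $u_0=r/(8N)$. On this interval, the terms with $j>r$ total at most $\sum_{j>r}(e/8)^j\le e^{-r}$. The truncation at degree $r$ is therefore bounded by $2e^{-7r/8}$.

By V. Markov's inequality, the coefficient of $u^j$ is at most $2e^{-7r/8}(2r^2/u_0)^j/(j!)^2$. For $j\ge1$, division by $\binom Nj\ge(N/j)^j$ gives
$$|b_{j,N}(P)|\le2e^{-7r/8}(16e^2r/j)^j.$$
The last factor is at most $e^{3r/8}$ for $j\le r/25$. The case $j=0$ is immediate. ∎

### C.2 The Masses Near Frequency Zero

Write $k=K$. By Lemma B.1, the orders $k'\ge k^4$ contribute at most $e^{-ck^2}$ to the probability in (A.8). It thus suffices to prove
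$$\Pr(f_{k'}\text{ is acceptable})\le e^{-ck^2}\qquad\text{for each }k'\le k^4,\ k'\ne k.\tag{C.1}$$

Suppose that $f_{k'}$ is acceptable, and let $m\in\{k,k'\}$. By (A.9) and Lemma A.2(a), $\|f_m-f_0\|_\infty\le e^{-ck}$. Lemma C.1(b) then forces $m\ge c_1k$ for a constant $c_1\in(0,1]$.

Let $P=T_r$ with $r=\lfloor\eta_0c_1k/2\rfloor$. Then $\|f_m-P\|_\infty\le e^{-ck}$, and the Bernstein coefficients of $f_m-P$ are bounded by $Cm$. Apply Lemma C.2 to $(f_m-P)/(Cm)$. It yields constants $c_2,c_3>0$ such that, with $\delta=e^{-c_2k}$,
$$|m\tau G(I_{j,m})-b_{j-1,m-1}(P)|\le\delta/k,\qquad1\le j\le c_3k.\tag{C.2}$$

Put
$$F(x)=\tau G(0,x],\qquad W_i=F(i/k),\qquad t_j=\frac1{k'}\sum_{i<j}b_{i,k'-1}(P).$$
The $W_i$ and $t_j$ are nonrandom under $\Pr$. By (C.2), acceptability implies
$$|F(j/k')-t_j|\le\delta,\qquad j\le c_3k.\tag{C.3}$$

*Case 1: $k'$ divides $k$.* Here $k=sk'$ with $2\le s\le1/c_1$. Since $f_0$ is analytic and nonconstant, $f_0(\omega)=u_0+u_a\omega^a+\cdots$ for some $a\ge1$ with $u_a\ne0$. Each fixed Taylor coefficient of $P$ at 0 is within $O(e^{-ck})$ of that of $f_0$. Also $b_{j,N}(\omega^i)=(j)_i/(N)_i$, in falling factorial notation.

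Compute $F(a/k')$ from (C.2) at each of the two orders. Order $k'$ gives $au_0/k'+O(e^{-ck})$. Order $k$ gives
$$\frac{au_0}{k'}+\frac{u_a}{k^{a+1}}\sum_{j<sa}(j)_a+O(k^{-a-2}).$$
The sum is positive, because $sa>a$. The two values are incompatible for large $k$, so the probability in (C.1) is 0.

*Case 2: $k'$ does not divide $k$.* In this case
$$\Big|\frac1{k'}-\frac sk\Big|\ge\frac1{2k^2}\qquad\text{for every integer }s\ge1.\tag{C.4}$$

Let $\eta\in(0,c_3)$ be a small constant, to be chosen below. Because $f_0$ is even, $|f_0'|\le C\eta$ on $[0,\eta]$. Take a cell $I_{j,m}\subset[0,\eta]$ with $j\le\eta k$, and a point $x\in[0,\eta]$ within $O(1/k)$ of it. Lemma C.1(a) and (C.2) give
$$\tau G(I_{j,m})=\frac{f_0(x)+O(\eta/k)}m\tag{C.5}$$
for large $k$, with an implied constant that does not depend on $\eta$.

Put $g=k^{-5}$ and $J=\lfloor c_1\eta k/2\rfloor$. Call $j\le J$ *free* if $t_j$ is at distance at least $g$ from every $W_i$. We claim that, if any realization makes $f_{k'}$ acceptable, then at least one of any two consecutive indexes is free.

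Suppose instead that $j-1$ and $j$ are not free. In such a realization, there are $a$ and $b$ with
$$|F((j-1)/k')-W_a|\le2g,\qquad|F(j/k')-W_b|\le2g.$$
The nearby cells of order $k$ have mass at least $c/k$. So $a/k$ and $b/k$ lie within $2/k$ of $(j-1)/k'$ and $j/k'$, respectively, and $s=b-a$ is bounded.

If $s\le0$, then $\tau G(I_{j,k'})\le4g$, whereas (C.5) makes this mass at least $ck^{-4}$. If $s\ge1$, then (C.5) gives
$$\tau G(I_{j,k'})-(W_b-W_a)=f_0(j/k')\Big(\frac1{k'}-\frac sk\Big)+O(\eta/k^2).$$
For $\eta$ small, (C.4) makes the absolute value at least $c/k^2>4g$. Both alternatives are contradictory, which proves the claim. There are therefore at least $ck$ free indexes.

Reveal $F(j/k')$ at the free indexes in increasing order. If $j/k'$ is a multiple of $1/k$, then (C.3) fails at $j$. Otherwise $j/k'$ lies inside a cell $I_{i,k}$. Given the values already revealed,
$$F(j/k')=v+(W_i-v)Y.$$
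Here $v$ is the last revealed value in that cell, or $W_{i-1}$ if there is none, and $Y$ is a beta variable with both parameters at most $M$. Such a beta density is at most $C/\{y(1-y)\}$. The conditional density of $F(j/k')$ at $z\in(v,W_i)$ is thus at most
$$C\Big(\frac1{z-v}+\frac1{W_i-z}\Big).$$

Suppose that (C.3) has held at the earlier free indexes. Then both $v$ and $W_i$ are at distance at least $g$ from $t_j$, because $j$ is free and successive $t_j$ differ by at least $ck^{-4}$. So (C.3) holds at $j$ with conditional probability at most $C\delta/g\le e^{-ck}$. Multiplying over the free indexes proves (C.1), and hence (5).

Finally, kill the chain at its first change of order. The law of $\xi$ in the killed chain remains bounded by $\pi_K$, so each order update kills mass at most $e^{-cK^2}$. ∎

## APPENDIX D: PROOFS OF THEOREM 3 AND THE COROLLARIES

### D.1 Proof of Theorem 3

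For the Metropolis update,
$$Q(k,\{k+1\})=\frac1{2m_k^L}\int\min\Big\{\Lambda(f_k^L),\frac{\rho(k+1)}{\rho(k)}\Lambda(f_{k+1}^L)\Big\}\,d\Pi.$$
Restrict the integral to $F_k$, and use (A.7) and $m_k^L\le\bar m_k$. This proves (a).

Under the exact Gibbs sampler, the orders form a Markov chain with kernel $Q$. It is reversible with respect to the weights $\mu(k)=\rho(k)m_k^L$. Since the cones are nested,
$$\sum_{i\le k}\rho(i)\Lambda(f_i^L)\le\Lambda_k^*(\tau).$$
On $F_k$, the new order therefore exceeds $k$ with probability at least $\rho(k+1)/3$. For $k<D\log n$, (A.7) and (P1) give
$$\mu(k)Q(k,\{k'>k\})\ge\frac{\rho(k)\rho(k+1)\varphi_k}{12}\,\bar m_k\ge\Phi\sum_{i\le k}\mu(i),\qquad\Phi=e^{-C\log^2n}.$$

Let $S$ be any nonempty subset of $\{k<D\log n\}$. Applying this bound to the largest element of $S$ shows that the flow out of $S$ is at least $\Phi\mu(S)$. By Cheeger's inequality for a killed reversible chain (Lawler and Sokal 1988), the kernel restricted to $\{k<D\log n\}$ then has $L_2(\mu)$ norm at most $1-\Phi^2/2$.

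The total mass of $\mu$ is at most $e^n$. By (A.5), $\mu(k)\ge e^{-Cn}$ for $k<D\log n$. The chain thus remains below $D\log n$ for $T$ sweeps with probability at most $e^{Cn}(1-\Phi^2/2)^T$. This proves (b). ∎

### D.2 Proofs of the Corollaries

We first show that
$$K\le n^{1/100}\ \text{ and }\ E_K\ge n^{-1/100}\quad\Longrightarrow\quad\pi(k\le K)\to0.\tag{D.1}$$
Under these conditions, Lemma A.2(a) gives $h(f)\ge cn^{-1/40}$ on $\mathcal C_K$. By Lemma A.1(c), $\Lambda\le\exp(-cn^{19/20})$ there. On the other hand, (A.5) and (P1) at $k=\lfloor n^{1/7}\rfloor$ give $\sum_k\mu(k)\ge\exp(-Cn^{3/4})$. This proves (D.1).

*Proof of Corollary 1.* For small $\kappa$, (D.1) applies with $K=\lfloor n^\kappa\rfloor$. By Theorem 1(b), a chain started from $\pi(\cdot\mid k\le K)$ remains in $\{k\le K\}$ for $\exp(n^{\kappa/5})$ sweeps with probability tending to 1. This proves (a).

For (b), take $K=\lfloor\log^5n\rfloor$, so that $n^D\delta_K\to0$. By Theorem 1(a), every average lies in $\mathcal C_K$ with probability tending to 1. Lemma A.2(a) bounds its $L_1$-error below by $cK^{-2A-2}$. ∎

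*Proof of Corollary 2.* Part (a) follows from Theorem 3(b) and from Theorem 2 with $K=\lfloor(D/2)\log n\rfloor$.

By Lemma C.1(b), (D.1) applies with $K=\lfloor c_0\log n\rfloor$ for small $c_0$. A chain started at this order, as in Theorem 2, proves (b).

For (c), take $k_1=\lceil C\log n\rceil$ large enough that $a_{k_1}\le1/n$. Since $\sum e_l\le n$, we have $\log\Lambda(f_{k_1}^\circ)\ge-C$. The argument for (A.5) now gives $\mu(k_1)\ge e^{-C\log^2n}$.

Under independent exponential ordinates, $\mathrm Em_k^L=1$, and so
$$\mathrm E\sum_{k>D'\log n}\mu(k)\le Ce^{-cD'^2\log^2n}.$$
For $D'$ large, Markov's inequality and contiguity give $\pi(k>D'\log n)\to0$ in probability. The posterior therefore concentrates on $c_0\log n\le k\le D'\log n$. Apply Theorem 2 conditionally on the initial order. ∎
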